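# A short convergence analysis of block Gibbs samplers for Bayesian linear mixed models with unrestricted design matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** With conditionally conjugate priors, the posterior of a Bayesian linear mixed model can be sampled by alternating a normal draw with a set of gamma draws. Abrahamsen and Hobert [*Bernoulli* **23** (2017) 459–478] gave conditions under which this Markov chain is geometrically ergodic, whatever the matrix $X$. Their proof and its later refinements rest on a drift condition and on uniform bounds for the conditional mean and covariance of the normal block. We give a shorter proof that needs none of these. The posterior is compared with a centered version in which the conditional mean is zero and the log-precisions have a log-concave density. The Poincaré inequality for that density then forces the sampler to contract variances. The argument also proves more: subject to the conditions that make the sampler well defined, the chain is geometrically ergodic whenever the posterior is proper.

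## 1. Introduction

The general linear mixed model with $r$ random factors describes an $N\times1$ response by
$$Y=X\beta+\sum_{i=1}^r Z_iu_i+e .$$
Here $X$ is a known $N\times p$ matrix, $Z_i$ is a known $N\times q_i$ matrix, and the vectors $e\sim \mathrm N_N(0,\lambda_0^{-1}I)$ and $u_i\sim \mathrm N_{q_i}(0,\lambda_i^{-1}I)$ are independent. Put $q=q_1+\dots+q_r$, $Z=(Z_1\ \cdots\ Z_r)$ and $W=(X\ Z)$. Stack $\beta,u_1,\dots,u_r$ into a vector $\theta\in\mathbb R^{p+q}$, and collect the precisions in $\lambda=(\lambda_0,\dots,\lambda_r)\in\mathbb R_+^{r+1}$, where $\mathbb R_+=(0,\infty)$. For observed data $y$, let $\mathrm{SSE}=\min_\theta\|y-W\theta\|^2$. Nothing is assumed about the ranks of $X$ and $Z$, and $p$ may exceed $N$.

In the Bayesian model, $\beta,\lambda_0,\dots,\lambda_r$ are *a priori* independent. The prior on $\beta$ is $\mathrm N_p(\mu_\beta,\Sigma_\beta)$ with $\Sigma_\beta$ positive definite, and the prior density of $\lambda_i$ is proportional to $\lambda_i^{a_i-1}e^{-b_i\lambda_i}$. The prior is *proper* if all the $a_i$ and $b_i$ are positive, and *improper* otherwise. The block Gibbs sampler explores the posterior by drawing $\theta$ given $\lambda$, and then $\lambda$ given $\theta$.

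A Markov chain with $m$-step transition densities $k^m$ and invariant probability density $\pi$ is called *geometrically ergodic* if there are a finite function $M$ and a number $\gamma\in[0,1)$ such that
$$\int|k^m(v'\mid v)-\pi(v')|\,dv'\le M(v)\gamma^m\qquad\text{for all states } v\text{ and all }m\ge1.\tag{1}$$
Because (1) is required at every starting point, it entails Harris ergodicity. In practice it matters because it yields the central limit theorems on which Monte Carlo standard errors are based.

Johnson and Jones [12] and Román and Hobert [16, 17] obtained sufficient conditions for (1) when $X$ has full column rank. Abrahamsen and Hobert [1] (hereafter A&H) removed the rank assumption. They establish a drift condition by means of four matrix lemmas. The hardest of these bounds the conditional mean of the random effects uniformly in $\lambda$, and it depends in turn on a lemma of Khare and Hobert [13]. De la Cruz and Humeniy [7, 8] recently extended the analysis, under proper priors, to heavy-tailed random effects. They shorten the treatment of the mean by invoking the bound of Stewart [18] and O'Leary [15] on scaled projections. They still need covariance bounds, a drift function and the theory of petite sets.

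This paper proves the main result of A&H, their Proposition 1, without any of these tools. It is contained in Proposition 1 of Section 3, which also has the following consequences. We start with proper priors.

**Corollary 1.** *Under any proper prior, the block Gibbs chain is geometrically ergodic.*

The corresponding corollary of A&H places two restrictions on the shape parameters, and both turn out to be unnecessary. For improper priors we obtain the following.

**Corollary 2.** *Under an improper prior, the following conditions together imply that the block Gibbs chain is geometrically ergodic:*

1. $2b_0+\mathrm{SSE}>0$;
2. *for $i=1,\dots,r$, either $b_i>0$ or $a_i<b_i=0$;*
3. $a_0>\frac12(\operatorname{rank}(Z)-N)$;
4. $\min_{1\le i\le r}(a_i+q_i/2)>\frac12(q-\operatorname{rank}(Z))$.

In Corollary 2 of A&H, the right-hand sides of conditions 3 and 4 are larger by one.

The proof rests on two observations. First, contraction of variances survives when the rate of a gamma conditional is changed by a bounded factor, so the linear term can be removed from $\|y-W\theta\|^2$. Second, once it is removed, $\log\lambda$ has a log-concave density and $\theta\mid\lambda$ has bounded Fisher information about $\log\lambda$.

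The general techniques are known. The link between two-block samplers and variances of conditional expectations is due to Liu, Wong and Kong [14]. Our comparison step is a variant of the perturbation argument of Holley and Stroock [11]. Writing the gradient of a conditional expectation as a covariance is familiar from two-scale proofs of functional inequalities [10]. Poincaré inequalities for the target have been applied to other Gibbs samplers in [6, 9]. The two facts about determinants that we use come from work of Ball [3] and Barthe [4] on the Brascamp–Lieb inequality. Everything we need from these sources is proved below.

Section 2 defines the chain, and Section 3 states and proves the main result. Section 4 compares the argument with the drift approach and treats a flat prior on $\beta$. The lemmas are proved in the Appendix.

## 2. The block Gibbs sampler

Replacing $\beta$ by $\beta-\mu_\beta$ and $y$ by $y-X\mu_\beta$ translates the chain and leaves SSE unchanged, so we assume that $\mu_\beta=0$. Put $q_0=N$ and $\alpha_i=a_i+q_i/2$ for $i=0,\dots,r$, and define
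$$S_0(\theta)=b_0+\tfrac12\|y-W\theta\|^2,\qquad S_i(\theta)=b_i+\tfrac12\|u_i\|^2\quad(i=1,\dots,r).$$
The unnormalized posterior density is
$$h(\theta,\lambda)=e^{-\beta^T\Sigma_\beta^{-1}\beta/2}\prod_{i=0}^r\lambda_i^{\alpha_i-1}e^{-\lambda_iS_i(\theta)}.\tag{2}$$
We say that the sampler is *well defined* if
$$\tilde s:=\min_{0\le i\le r}\alpha_i>0,\qquad 2b_0+\mathrm{SSE}>0,\qquad b_1,\dots,b_r\ge0.\tag{3}$$

Assume (3). Normalizing $h$ in $\theta$ gives a nondegenerate normal density $\pi(\theta\mid\lambda)$, whose mean and covariance we shall not need. Normalizing $h$ in $\lambda$ gives a product of gamma densities,
$$\pi(\lambda\mid\theta)=\prod_{i=0}^r\frac{(\lambda_iS_i(\theta))^{\alpha_i}e^{-\lambda_iS_i(\theta)}}{\lambda_i\,\Gamma(\alpha_i)}.\tag{4}$$
On the Lebesgue-null set where some $S_i(\theta)$ vanishes, $\pi(\lambda\mid\theta)$ may be taken to be any fixed density. As in A&H, the chain $\{(\theta^{(m)},\lambda^{(m)})\}_{m\ge0}$ has transition density
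$$k(\tilde\theta,\tilde\lambda\mid\theta,\lambda)=\pi(\tilde\lambda\mid\tilde\theta)\,\pi(\tilde\theta\mid\lambda).$$

The posterior is *proper* if $h$ is integrable. In that case $\pi=h/\iint h$ is invariant for the chain. We then write $\pi(\theta)$ and $\pi(\lambda)$ for its marginals, and $\mathrm E$ and $\operatorname{Var}$ for moments under $\pi$.

## 3. Convergence analysis of the block Gibbs sampler

Let $P$ be the orthogonal projection of $\mathbb R^q$ onto the column space of $Z^TZ$. Let $R_i$ be the $q_i\times q$ matrix that extracts the $i$th block of a vector in $\mathbb R^q$. Define
$$\zeta_0=\operatorname{rank}(Z),\qquad \zeta_i=\operatorname{tr}\big(R_i(I-P)R_i^T\big)\quad(i=1,\dots,r).$$
Then $0\le\zeta_i\le q_i$ for $i=0,\dots,r$, and $\zeta_1+\dots+\zeta_r=q-\operatorname{rank}(Z)$.

**Proposition 1.** *Suppose that*

1. $\tilde s>0$;
2. $2b_0+\mathrm{SSE}>0$;
3. *for $i=1,\dots,r$, either $b_i>0$ or $a_i<b_i=0$.*

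*Then each of the following statements implies the next.*

(a) *For some $s\in(0,1]\cap(0,\tilde s)$,*
$$\max\left\{\frac{\Gamma(\alpha_0-s)}{\Gamma(\alpha_0)}\Big(\frac{\zeta_0}2\Big)^s,\ \sum_{i=1}^r\frac{\Gamma(\alpha_i-s)}{\Gamma(\alpha_i)}\Big(\frac{\zeta_i}2\Big)^s\right\}<1.$$

(b) *$2\alpha_i>\zeta_i$ for $i=0,\dots,r$.*

(c) *The posterior is proper.*

(d) *The block Gibbs chain is geometrically ergodic.*

**Remark 1.** The implication (a)⇒(d) is exactly Proposition 1 of A&H. The proof of (c)⇒(d) uses conditions 1–3 only through (3).

Both corollaries follow from (b)⇒(d).

*Proof of Corollary 1.* A proper prior satisfies conditions 1–3, and $2\alpha_i>q_i\ge\zeta_i$ for every $i$. ∎

*Proof of Corollary 2.* The last two hypotheses give $2\alpha_0>\zeta_0$ and $2\alpha_i>q-\operatorname{rank}(Z)\ge\zeta_i$ for $i\ge1$. Hence (b) holds and $\tilde s>0$. The first two hypotheses are the remaining conditions of the proposition. ∎

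To prove the proposition we introduce a centered model. Put
$$c_0=b_0+\|y\|^2,\qquad S_0^*(\theta)=c_0+\|W\theta\|^2,$$
and let $h^*$ be the function (2) with $S_0$ replaced by $S_0^*$. Under (3) we have $c_0\ge S_0(0)>0$. When $h^*$ is integrable, $\pi^*$ denotes its normalization, and $\mathrm E^*$ and $\operatorname{Var}^*$ denote moments under $\pi^*$.

We use three lemmas, whose proofs are in the Appendix. The first compares the two models, and the other two concern only the centered one.

**Lemma 1.** *Assume (3). Then $h$ is integrable if and only if $h^*$ is. In that case there is a finite $C$ such that*
$$\pi^*(\theta,\lambda)\le C\,\pi(\theta,\lambda)\qquad\text{and}\qquad\pi(\theta)\le C\,\pi^*(\theta).$$

**Lemma 2.** *If conditions 1–3 and statement (b) of Proposition 1 hold, then $h^*$ is integrable.*

**Lemma 3.** *Assume (3), and suppose that $h^*$ is integrable. There is a finite $K^*$ such that, for every bounded measurable function $f$ of $\theta$,*
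$$\operatorname{Var}^*(f)\le K^*\,\mathrm E^*[\operatorname{Var}^*(f\mid\lambda)].$$

*Proof of Proposition 1.* **(a)⇒(b).** Let $G\sim\operatorname{Gamma}(\alpha_i,1)$. By Jensen's inequality, $\Gamma(\alpha_i-s)/\Gamma(\alpha_i)$, which is the mean of $G^{-s}$, is at least $\alpha_i^{-s}$. So (a) gives $(\zeta_i/(2\alpha_i))^s<1$ for $i=0,\dots,r$.

**(b)⇒(c).** Combine Lemmas 1 and 2.

**(c)⇒(d).** By Lemma 1, $h^*$ is integrable. We first transfer Lemma 3 to $\pi$. Let $f$ be a bounded measurable function of $\theta$. Means and conditional means minimize mean squared error, so Lemma 1 gives
$$\operatorname{Var}(f)\le\mathrm E\big[(f-\mathrm E^*f)^2\big]\le C\operatorname{Var}^*(f)$$
and
$$\mathrm E^*[\operatorname{Var}^*(f\mid\lambda)]\le\mathrm E^*\big[(f-\mathrm E[f\mid\lambda])^2\big]\le C\,\mathrm E[\operatorname{Var}(f\mid\lambda)].$$
Lemma 3 links these two lines and yields $\operatorname{Var}(f)\le K\,\mathrm E[\operatorname{Var}(f\mid\lambda)]$ with $K=\max\{2,C^2K^*\}$. By the law of total variance,
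$$\operatorname{Var}(\mathrm E[f\mid\lambda])\le\gamma^2\operatorname{Var}(f),\qquad\gamma:=(1-1/K)^{1/2}\in(0,1).\tag{5}$$

Now let $F(\theta,\lambda)$ be measurable with $|F|\le1$. Define functions of $\theta$ by
$$f_1=\mathrm E[F\mid\theta],\qquad f_{m+1}=\mathrm E\big[\mathrm E[f_m\mid\lambda]\,\big|\,\theta\big].$$
Then $|f_m|\le1$ and $\mathrm Ef_m=\mathrm EF$. Conditioning on $\theta$ cannot increase a variance, so (5) gives $\operatorname{Var}(f_m)\le\gamma^{2(m-1)}$.

Next, $t^\alpha e^{-t}\le\alpha^\alpha$ for all $t,\alpha>0$. Also $\pi(\lambda)$ is positive and finite for every $\lambda$. Thus (4) shows that, for every $\lambda$ and almost every $\theta$,
$$\frac{\pi(\theta\mid\lambda)}{\pi(\theta)}=\frac{\pi(\lambda\mid\theta)}{\pi(\lambda)}\le M_0(\lambda):=\frac1{\pi(\lambda)}\prod_{i=0}^r\frac{\alpha_i^{\alpha_i}}{\lambda_i\Gamma(\alpha_i)}<\infty .$$

Start the chain at any point $(\theta,\lambda)$. Then $\theta^{(1)}$ has density $\pi(\cdot\mid\lambda)$, and the conditional mean of $F(\theta^{(m)},\lambda^{(m)})$ given $\theta^{(1)}$ is $f_m(\theta^{(1)})$. Therefore
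$$\begin{aligned}\left|\int F(v)\,k^m(v\mid\theta,\lambda)\,dv-\mathrm EF\right|&=\left|\int\big(f_m(\tilde\theta)-\mathrm Ef_m\big)\,\pi(\tilde\theta\mid\lambda)\,d\tilde\theta\right|\\&\le M_0(\lambda)\,\mathrm E|f_m-\mathrm Ef_m|\le M_0(\lambda)\,\gamma^{m-1}.\end{aligned}$$
Taking the supremum over $F$ gives (1) with $M=M_0/\gamma$. ∎

## 4. Discussion

Centering accounts for most of the simplification. The conditional mean, which is the hardest object to control in [1], is zero in the centered model, and returning to the true model costs only the scalar comparison in Lemma 1. The covariance bounds give way to one determinant estimate, which is needed only for propriety. The case $b_i=0$ needs no separate analysis, whereas A&H handle it with negative moments of noncentral chi-squared variables. Finally, (1) is obtained directly, so there is no Feller property to check and no drift or solidarity theorem to cite. On the other hand, our rate $\gamma$ involves a Poincaré constant that we have not estimated, and the argument produces no explicit drift function.

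The proof of (c)⇒(d) also covers a flat prior on $\beta$ when $X$ has full column rank. One replaces $\Sigma_\beta^{-1}$ by $0$. The matrix $A_\lambda$ in (6) below remains positive definite, so Lemmas 1 and 3 hold with the same proofs. This is the setting of Román and Hobert [16], who named geometric ergodicity for every proper posterior as the best result one could hope for. That conclusion therefore holds under their standing assumptions, which are (3) and $\operatorname{rank}(X)=p$.

## Appendix A: Preliminary results

Assume (3). Put $d=p+q$, $\Lambda=\bigoplus_{i=1}^r\lambda_iI_{q_i}$, and $c_i=b_i$ for $i\ge1$. The matrix
$$A_\lambda=(\Sigma_\beta^{-1}\oplus\Lambda)+2\lambda_0W^TW\tag{6}$$
is positive definite, and
$$h^*(\theta,\lambda)=e^{-\theta^TA_\lambda\theta/2}\prod_{i=0}^r\lambda_i^{\alpha_i-1}e^{-c_i\lambda_i}.$$
So in the centered model $\theta\mid\lambda\sim\mathrm N_d(0,A_\lambda^{-1})$, and
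$$\int h^*(\theta,\lambda)\,d\theta\ \propto\ (\det A_\lambda)^{-1/2}\prod_{i=0}^r\lambda_i^{\alpha_i-1}e^{-c_i\lambda_i}.\tag{7}$$

We also need the classical fact that a log-concave density satisfies a Poincaré inequality (see Bobkov [5]). For completeness we include a version of the proof by Bakry, Barthe, Cattiaux and Guillin [2]. It uses only the textbook inequality for a ball $B$: there is a constant $C_B$ such that $\int_Bg^2\,dx\le C_B\int_B\|\nabla g\|^2dx$ for all $g\in C^1(\mathbb R^n)$ with $\int_Bg\,dx=0$.

**Lemma 4.** *Let $\nu(dx)=e^{-U(x)}dx$ be a probability measure on $\mathbb R^n$, where $U$ is convex and $C^1$. There is a finite $C_\nu$ such that $\operatorname{Var}_\nu(g)\le C_\nu\int\|\nabla g\|^2d\nu$ for every bounded $C^1$ function $g$.*

*Proof.* The convex set $\{U\le U(0)+1\}$ has nonempty interior and finite volume, so it lies in some ball $\{\|x\|<\rho\}$. By convexity,
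$$x\cdot\nabla U(x)\ge U(x)-U(0)\ge\|x\|/\rho\qquad\text{for }\|x\|\ge\rho .$$
Let $w(x)=x/\sqrt{1+\|x\|^2}$ and $\psi=w\cdot\nabla U-\operatorname{div}w$. Since $\operatorname{div}w\to0$ at infinity, the continuous function $\psi$ has lower limit at least $1/\rho$ there. Hence $\psi\ge\delta-L\mathbf 1_B$ for some $\delta,L>0$ and some ball $B$.

Subtract a constant from $g$ so that $\int_Bg\,dx=0$. Integrate the identity
$$\operatorname{div}(g^2e^{-U}w)=(2g\,w\cdot\nabla g-\psi g^2)\,e^{-U}$$
over $\{\|x\|\le R\}$. The result is nonnegative, because $w$ points outward. Using $2g\,w\cdot\nabla g\le\frac\delta2g^2+\frac2\delta\|\nabla g\|^2$ and letting $R\to\infty$, we obtain
$$\frac\delta2\int g^2\,d\nu\le\frac2\delta\int\|\nabla g\|^2d\nu+L\int_Bg^2\,d\nu .$$
On $B$ the density $e^{-U}$ lies between two positive constants, so the last integral is at most a constant times $\int\|\nabla g\|^2d\nu$. Since $\operatorname{Var}_\nu(g)\le\int g^2d\nu$, the lemma follows. ∎

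## Appendix B: Proof of Lemma 1

Two applications of $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ give
$$S_0\le S_0^*\le4S_0+3(\|y\|^2-b_0).$$
Since $S_0\ge b_0+\mathrm{SSE}/2>0$, there is a constant $C_0$ with $S_0\le S_0^*\le C_0S_0$. The first inequality gives $h^*\le h$. Because $\int_0^\infty t^{\alpha_0-1}e^{-tS}dt=\Gamma(\alpha_0)S^{-\alpha_0}$, the second gives
$$\int h\,d\lambda\le C\int h^*\,d\lambda,\qquad C=C_0^{\alpha_0}.$$
Consequently $\iint h^*\le\iint h\le C\iint h^*$. This proves the first assertion, and dividing by the normalizing constants proves the second. ∎

## Appendix C: Proof of Lemma 2

We bound $\det A_\lambda$ from below. Choose $\varepsilon>0$ such that $2Z^TZ-\varepsilon P$ is nonnegative definite. Fix $\lambda$, and put $\tau=\min\{1,\varepsilon\lambda_0\}$ and $D=I+\Lambda^{-1}$.

Write $P=OO^T$, where $O$ is $q\times\zeta_0$ with orthonormal columns, and rotate these columns so that $O^TDO$ is diagonal. (If $\zeta_0=0$, empty determinants equal one.) The weighted arithmetic–geometric mean inequality gives
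$$\det(O^TDO)=\prod_l\sum_jO_{jl}^2D_{jj}\ \ge\ \prod_jD_{jj}^{P_{jj}}=\prod_{i=1}^r(1+\lambda_i^{-1})^{q_i-\zeta_i}.$$

The determinant is monotone on positive definite matrices, and $\det(H+VV^T)=\det H\,\det(I+V^TH^{-1}V)$ for positive definite $H$. Hence
$$\begin{aligned}\det\Sigma_\beta\,\det A_\lambda&=\det\Lambda\,\det\big(I+2\lambda_0X\Sigma_\beta X^T+2\lambda_0Z\Lambda^{-1}Z^T\big)\\&\ge\det\Lambda\,\det\big(I+2\lambda_0Z\Lambda^{-1}Z^T\big)=\det(\Lambda+2\lambda_0Z^TZ)\\&\ge\det(\Lambda+\tau OO^T)=\det\Lambda\,\det(I+\tau O^T\Lambda^{-1}O)\\&\ge\tau^{\zeta_0}\det\Lambda\,\det(O^TDO)\ \ge\ \tau^{\zeta_0}\prod_{i=1}^r\lambda_i^{\zeta_i}(1+\lambda_i)^{q_i-\zeta_i}.\end{aligned}$$

So (7) is at most a constant times the following product of functions of one variable:
$$\frac{\lambda_0^{\alpha_0-1}e^{-c_0\lambda_0}}{\min\{1,\varepsilon\lambda_0\}^{\zeta_0/2}}\ \prod_{i=1}^r\frac{\lambda_i^{\alpha_i-\zeta_i/2-1}e^{-b_i\lambda_i}}{(1+\lambda_i)^{(q_i-\zeta_i)/2}} .$$
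Near zero, the factor with index $i\ge0$ is of order $\lambda_i^{\alpha_i-\zeta_i/2-1}$, which is integrable by (b). At infinity, the factor with index $0$ is integrable because $c_0>0$. The others are of order $\lambda_i^{a_i-1}e^{-b_i\lambda_i}$ there, and are integrable by condition 3. ∎

## Appendix D: Proof of Lemma 3

Put $x_i=\log\lambda_i$. By (7), the law $\nu$ of $x=(x_0,\dots,x_r)$ under $\pi^*$ has density $e^{-U}$, where
$$U(x)=\text{const}+\sum_{i=0}^r(c_ie^{x_i}-\alpha_ix_i)+\tfrac12\log\det A_\lambda .$$
By (6), $A_\lambda=V(I_p\oplus\Lambda\oplus\lambda_0I_N)V^T$ for the fixed $d\times(d+N)$ matrix $V=\big(\Sigma_\beta^{-1/2}\oplus I_q\ \ \ \sqrt2\,W^T\big)$. The Cauchy–Binet formula therefore shows that $\det A_\lambda$ is a polynomial in $\lambda$ with nonnegative coefficients. It is thus a sum of exponentials of affine functions of $x$, and its logarithm is convex by Hölder's inequality. Since every $c_i\ge0$, $U$ is smooth and convex, and Lemma 4 applies to $\nu$.

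Let $g(x)=\mathrm E^*[f\mid\lambda]$, and put $T_0=e^{x_0}\|W\theta\|^2$ and $T_i=\frac12e^{x_i}\|u_i\|^2$ for $i\ge1$. The density $\pi^*(\theta\mid\lambda)$ is proportional to $\exp(-\frac12\beta^T\Sigma_\beta^{-1}\beta-\sum_iT_i)$. Its tails are Gaussian, locally uniformly in $x$, so we may differentiate under the integral sign. Thus $g$ is bounded and $C^1$, with
$$\partial g/\partial x_i=-\operatorname{Cov}^*(f,T_i\mid\lambda).$$

The $T_i$ are nonnegative and their sum is at most $\frac12\theta^TA_\lambda\theta$. Given $\lambda$, the variable $\theta^TA_\lambda\theta$ is $\chi^2_d$, with second moment $d(d+2)$. By the Cauchy–Schwarz inequality,
$$\|\nabla g\|^2\le\operatorname{Var}^*(f\mid\lambda)\ \mathrm E^*\Big[\sum_{i=0}^rT_i^2\,\Big|\,\lambda\Big]\le\frac{d(d+2)}4\operatorname{Var}^*(f\mid\lambda).$$
The law of total variance and Lemma 4 now give
$$\operatorname{Var}^*(f)=\mathrm E^*[\operatorname{Var}^*(f\mid\lambda)]+\operatorname{Var}_\nu(g)\le\Big(1+\frac{d(d+2)}4\,C_\nu\Big)\,\mathrm E^*[\operatorname{Var}^*(f\mid\lambda)].\qquad∎$$
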